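# Finite Multiplicity Replaces Transversality: Total Damping as the Capacity of Weakly Driven or Nearly Acyclic Oscillator Reservoirs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of its input a reservoir stores in its exact state. The input is a stationary ergodic source over a finite alphabet, with entropy rate $h$. We consider a smooth $d$-parameter family of invertible contracting reservoirs in $\mathbb R^d$, with volume contraction rate $C$. We assume that collisions between input histories have finite multiplicity in the parameters. We prove that, for almost every parameter, the state retains information at rate exactly $\min(h,C)$. It determines the whole infinite past almost surely if $h<C$, and its law has a density if $h>C$. The theorem holds in every dimension and needs no transversality, conformality or linearity.

For Randomly Coupled Oscillators (RCO), $C$ is the total damping $-\sum_i\log|1-\tau\varepsilon_i|$, and the frequencies and dampings supply the $d$ parameters. Under mild non-degeneracy conditions, we verify the hypothesis for stable oscillators with nearly acyclic coupling, and for any linearly stable coupling with a sufficiently weak scalar drive. Networks that are both strongly recurrent and strongly driven remain open.

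## 1. Introduction

Recurrent Neural Networks (RNNs) process a time series by compressing its history into a state of fixed size. Reservoir Computing (RC) leaves this compression to a random, untrained system (Lukoševičius & Jaeger, 2009). Whatever the reservoir discards is lost to every readout. The usual measures of memory are bounded by the number of state variables (Jaeger, 2002; Dambre et al., 2012), but they concern linear readouts. Strongly contracting networks can encode a whole symbolic history in a Cantor set (Tiňo et al., 2004). In slowly contracting networks, the images of different inputs overlap and that argument no longer applies.

In this paper, we address the slowly contracting case. Our starting point is the RCO model of Ceni et al. (2023), who modify the coRNN of Rusch & Mishra (2021) in two ways: the coupling involves positions only, and the oscillators are heterogeneous. The first choice makes the contraction of volume independent of weights and inputs. The second provides exactly as many random parameters as state variables. We show that, in two regimes, these features make the untrained network an optimal code for its input.

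Our contributions are the following.

- In Section 3, we identify the total damping of an RCO with its volume contraction rate $C$. In Theorem 4.1, we show that an invertible contracting reservoir retains at most $C$ nats per step.
- In Theorem 4.2, our main result, we prove that if collisions have finite multiplicity, then almost every parameter attains the rate $\min(h,C)$. Recall is exact below the threshold, and the state has a density above it. This is a theorem on overlapping, nonlinear, non-conformal iterated function systems in any dimension. Its proof replaces transversality by an identity for multidimensional residues.
- In Proposition 4.3, we verify finite multiplicity for nearly acyclic and for weakly driven RCO models, with the actual $\tanh$ activation. Only the frequencies and dampings need to be random.

## 2. Reservoir Computing background

Let $\mathcal A$ be a finite alphabet. A *history* is a sequence $u=(u_0,u_1,\dots)$, with $u_0$ the most recent symbol. We write $u^n=(u_0,\dots,u_{n-1})$, $\sigma$ for the shift, and $[w]$ for the set of histories beginning with the word $w$. The input $U$ has a shift-invariant ergodic law $\mathbb P$ with entropy rate $h$. Logarithms are natural.

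A *reservoir family* consists of maps $f_a=f_{a,\theta}:\mathbb R^d\to\mathbb R^d$, $a\in\mathcal A$, with $\theta$ in an open subset of $\mathbb R^d$. Each map is $C^\infty$ in $(\theta,x)$, and injective in $x$ with invertible derivative $Df_a$. We put $f_w=f_{w_0}\circ\dots\circ f_{w_{n-1}}$.

**Definition 2.1.** A parameter is *contracting* if there are a bounded convex open set $O\ni0$ and an integer $k\ge1$ such that $f_a(\overline O)\subset O$ for all $a$, and $\|Df_w\|<1$ on $\overline O$ for all words of length $k$.

This is an exponential Echo State Property on $O$. It is an open condition, and it allows expansion at single steps. The echo state is

$$\Pi_\theta(u)=\lim_{n\to\infty}f_{u^n,\theta}(0).$$

Let $X=\Pi_\theta(U)$, and let $\mu_\theta$ be its law. The *volume contraction rate* and the *retention rate* are

$$C(\theta)=-\mathbb E\log|\det Df_{U_0}(\Pi_\theta(\sigma U))|,\qquad R(\theta)=\lim_{n\to\infty}\frac1n I(U^n;X),$$

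where $I$ is mutual information. The limit exists by Lemma A.2. It is a version of the projection entropy of Feng & Hu (2009).

## 3. From oscillators to codes

### 3.1. Total damping

An RCO with $N$ oscillators and step $\tau>0$ is

$$\begin{aligned}\mathbf y_{k+1}&=\mathbf y_k+\tau\mathbf z_{k+1},\\ \mathbf z_{k+1}&=\mathbf z_k+\tau\big(\tanh(\mathbf W\mathbf y_k+\mathbf V\mathbf u_{k+1}+\mathbf b)-\boldsymbol\gamma\odot\mathbf y_k-\boldsymbol\varepsilon\odot\mathbf z_k\big).\end{aligned}$$

Here $\mathcal A$ is a finite set of input vectors. Put $\alpha_i=2-\tau\varepsilon_i-\tau^2\gamma_i$ and $\beta_i=1-\tau\varepsilon_i$. In terms of the previous position $\bar{\mathbf y}=\mathbf y-\tau\mathbf z$, the update reads

$$f_a(\mathbf y,\bar{\mathbf y})=\big(\boldsymbol\alpha\odot\mathbf y-\boldsymbol\beta\odot\bar{\mathbf y}+\tau^2\tanh(\mathbf W\mathbf y+\mathbf Va+\mathbf b),\ \mathbf y\big).\tag{1}$$

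We always assume $\tau\varepsilon_i\ne1$. Then (1) is a diffeomorphism with Jacobian determinant $\prod_i\beta_i$, so

$$C=-\sum_{i=1}^N\log|1-\tau\varepsilon_i|.\tag{2}$$

We call this the *total damping*. We fix $\tau,\mathbf W,\mathbf V,\mathbf b$, and take $d=2N$ and $\theta=(\boldsymbol\gamma,\boldsymbol\varepsilon)$.

### 3.2. Collisions

Two histories *collide* at $\theta$ if $\Delta_{u,u'}(\theta)=\Pi_\theta(u)-\Pi_\theta(u')$ vanishes. This difference is smooth in $\theta$ by Lemma A.1.

The *multiplicity* of a smooth map $F:\mathbb R^d\to\mathbb R^d$ at $\theta$ is the dimension of $\mathbb R[[\zeta_1,\dots,\zeta_d]]/\mathcal I$, where the ideal $\mathcal I$ is generated by the Taylor series of the components of $F(\theta+\zeta)$. It is $0$ if $F(\theta)\ne0$, and $1$ exactly at zeros with invertible derivative. At a zero of an analytic map, it is finite exactly when the zero is isolated in $\mathbb C^d$.

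**Definition 3.1.** A contracting parameter $\theta$ is *regular* if $\Delta_{u,u'}$ has finite multiplicity at $\theta$ whenever $u_0\ne u_0'$.

### 3.3. RCO as nonlinear Bernoulli convolutions

For $\mathbf W=0$ and independent binary inputs, $\mu_\theta$ is a Bernoulli convolution with a matrix contraction. Thresholds for such measures are classically obtained from *transversality*, which asks that all collisions have multiplicity one (Solomyak, 1995). Versions of this method treat affine maps of norm below $1/2$ (Jordan et al., 2007), nonlinear maps of the line (Bárány et al., 2022), and certain nonlinear non-conformal maps (Feng & Simon, 2022). Transversality fails at slow contraction even for a scalar linear filter, because power series with coefficients $0,\pm1$ have multiple zeros (Shmerkin & Solomyak, 2006).

The methods of Hochman (2014) and Shmerkin (2014) avoid transversality for similarities. Dimension formulas have since been obtained for planar affine maps (Hochman & Rapaport, 2022), diagonal Bernoulli convolutions (Rapaport & Ren, 2024), and analytic maps of the line (Rapaport, 2024). None of these results covers (1), which is nonlinear and non-conformal in dimension $2N$.

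## 4. Capacity analysis

We begin with a bound valid at every contracting parameter.

**Theorem 4.1.** *At every contracting parameter, $R\le\min(h,C)$. If $h>C$, every estimator of $U^n$ from $X$ errs with probability tending to one. If $R=C$, then for every $\eta>0$,*

$$\mathbb P\big(\mu_\theta(B(X,r))>r^{d-\eta}\big)\to0\qquad(r\to0).\tag{3}$$

The proof is in Appendix B. Our main result shows that the bound is attained.

**Theorem 4.2.** *Fix a reservoir family and a stationary ergodic source over a finite alphabet. For Lebesgue-almost every regular parameter $\theta$:*

1. *$R(\theta)=\min(h,C(\theta))$.*
2. *If $h<C(\theta)$, the entire history $U$ is almost surely a measurable function of $X$.*
3. *If $h>C(\theta)$, then $\mu_\theta$ is absolutely continuous on $\mathbb R^d$.*

The proof is in Appendices C and D. Its key step fixes one history and the latest $n$ symbols of a competitor. We show that the parameters giving a collision of a prescribed finite multiplicity, with a prescribed lower bound on its non-degeneracy, have volume at most about $e^{-Cn}$. This is the same exponent as for transversal collisions, and it is compared with the $e^{hn}$ typical competitors. Above the threshold, a second count shows that multiple collisions are exponentially rarer than simple ones. The structure theorem of De Philippis & Rindler (2016) then yields a density.

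To apply the theorem to RCO, we denote the linearisation of (1) at rest, with zero input and bias, by

$$\mathbf A(\theta)=\begin{bmatrix}\operatorname{diag}(\boldsymbol\alpha)+\tau^2\mathbf W&-\operatorname{diag}(\boldsymbol\beta)\\ \mathbf I&\mathbf 0\end{bmatrix}.$$

A vector $\mathbf e$ is *cyclic* for $\mathbf A$ if the vectors $\mathbf A^k\mathbf e$ span the state space.

**Proposition 4.3. Sufficient conditions.** *Let $\Theta_0$ be a compact set of parameters $(\boldsymbol\gamma,\boldsymbol\varepsilon)$ with all $\tau\varepsilon_i\neq1$.*

*(a) Nearly acyclic coupling. Let $\mathbf W_0$ be strictly lower triangular, up to relabelling. Let $\mathbf b$ be arbitrary, and suppose that $\mathbf V(a-a')$ has no zero coordinate for distinct $a,a'\in\mathcal A$. Suppose that on $\Theta_0$ each oscillator is stable:*

$$\gamma_i>0,\qquad\varepsilon_i>0,\qquad\tau^2\gamma_i+2\tau\varepsilon_i<4.\tag{4}$$

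*Then, for every $\mathbf W$ close enough to $\mathbf W_0$, all points of $\Theta_0$ are regular.*

*(b) Weak drive. Let the input be scalar, $\mathbf W$ arbitrary, and $(\mathbf V,\mathbf b)=\nu(\mathbf V_0,\mathbf b_0)$. Suppose that on $\Theta_0$ the matrix $\mathbf A(\theta)$ has spectral radius below one and has $(\mathbf V_0,0)$ as a cyclic vector. Then, for every small enough $\nu>0$, all points of $\Theta_0$ are regular. If $\mathbf V_0$ has no zero entry, cyclicity fails only on a proper algebraic set of parameters.*

The proof is in Appendix E. The entries of $\mathbf W_0$ and $\mathbf V$ in (a) can be arbitrarily large, so deep stacks of uncoupled oscillator layers, each also receiving the input, are included.

**Corollary 4.4.** *Fix weights as in either case of Proposition 4.3, and a stationary ergodic source over $\mathcal A$. Draw $(\boldsymbol\gamma,\boldsymbol\varepsilon)$ from any density on $\Theta_0$. Almost surely, the three conclusions of Theorem 4.2 hold, with $C$ equal to the total damping (2).*

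For weak damping, $C\approx\tau\sum_i\varepsilon_i$. Thus a large network can be lossless although each oscillator takes of order $N/h$ steps to relax.

*Remark 4.5.* Heterogeneity matters, and "almost every" cannot be dropped. Take $\mathbf W=0$, binary inputs and identical stable oscillators, with $\mathbf V$ as in (a). This parameter is regular. Yet every oscillator state is an affine function of the first one, so Theorem 4.1 gives $R\le C/N$.

## 5. Conclusion and future works

We proved that finite multiplicity suffices for the sharp entropy threshold of invertible contracting reservoirs in every dimension. For nearly acyclic or weakly driven RCO models, random heterogeneity therefore achieves a capacity equal to the total damping.

The neighbourhoods in Proposition 4.3 come from compactness and are not explicit. We have not proved regularity throughout the contracting region. Outside the two regimes, Theorem 4.1 still holds, while Theorem 4.2 is conditional on regularity. Finally, the results concern noiseless states and unrestricted readouts. Efficient decoding at finite precision is a natural next question.

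## A. Preliminaries

All statements are local in $\theta$. We work in a small ball $B_0$ about a contracting parameter, with a common set $O$ and a compact $K\subset O$ containing every $f_a(\overline O)$. Implied constants never depend on histories, words or their lengths.

**Lemma A.1.** *There are $c>0$ and $\Lambda>1$ such that, on $B_0\times\overline O$ and for words of length $n$:*

- *$\|Df_w\|=O(e^{-cn})$ and $\|(Df_w)^{-1}\|\le\Lambda^n$;*
- *each $(\theta,x)$-derivative of $f_w$ is $O(1)$;*
- *each derivative of $\log|\det Df_w|$ is $O(n)$, and its $x$-gradient is $O(1)$.*

*Moreover, $\Pi_\theta(u)$ is smooth in $\theta$, and each derivative is bounded and jointly continuous in $(\theta,u)$. The same holds with additional smooth parameters.*

*Proof.* The first item follows from Definition 2.1 and compactness. Along an orbit, a derivative of order $j$ satisfies the linearised recursion, forced by terms involving only derivatives of lower order. The first item and induction on $j$ give the second. For the third, write the logarithm as a sum of $n$ terms, whose $x$-gradients decay geometrically. Finally, $f_{u^n}(0)$ converges uniformly in $(\theta,u)$ and is bounded in every $C^j$. By interpolation it converges in every $C^j$, uniformly in $u$. □

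For fixed $\theta$, let $U'$ be a copy of $U$ that is conditionally independent of $U$ given $X$. Then $U'$ has law $\mathbb P$ and collides with $U$ almost surely.

**Lemma A.2.** *The limit $R$ exists, and $L:=h-R\ge0$. If $\mathcal L_n(U)$ is a measurable list of words of length $n$ and $a<L$, then*

$$\mathbb P\big((U')^n\in\mathcal L_n(U),\ |\mathcal L_n(U)|\le e^{na}\big)\to0.$$

*Proof.* We follow the proof of the Shannon–McMillan theorem. Extend $U$ to a two-sided process, and put $g_k=-\log\mathbb P(U_0\mid X,U_{-1},\dots,U_{-k})$. By injectivity, $(X,U^k)$ and $(\Pi_\theta(\sigma^kU),U^k)$ generate the same $\sigma$-algebra. The chain rule gives

$$-\log\mathbb P(U^n\mid X)=\sum_{k<n}g_k\circ\sigma^k.$$

The martingale theorem for information functions gives $g_k\to g$ in $L^1$. By the ergodic theorem, $-\frac1n\log\mathbb P(U^n\mid X)\to\mathbb Eg$ in $L^1$. Hence $R$ exists and $L=\mathbb Eg\ge0$.

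Take $a<a'<L$. With probability tending to one, $(U')^n$ has conditional probability at most $e^{-na'}$ given $X$. Given $U$, such words in a list of size at most $e^{na}$ have total probability at most $e^{n(a-a')}$. □

We also use the following standard facts.

**Multiplicity.** Let $\mathfrak m$ be the maximal ideal of $\mathbb R[[\zeta]]$. By Nakayama's lemma, $d_k=\dim\mathbb R[[\zeta]]/(\mathcal I+\mathfrak m^k)$ increases strictly until it reaches the multiplicity. The same holds over $\mathbb C$. There are three consequences.

- Multiplicity $m$ implies $\mathfrak m^m\subset\mathcal I$.
- Multiplicity at least $m$ means $d_m\ge m$, a system of polynomial equations in finitely many Taylor coefficients.
- Multiplicity at most $m$ means $d_{m+1}\le m$, an open condition on finitely many Taylor coefficients.

The pairs with $u_0\ne u'_0$ form a compact set. Therefore **regularity is an open condition**, also with respect to additional smooth parameters.

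At a regular parameter, every collision of distinct histories has finite multiplicity. Indeed, removing a common prefix $w$ changes $\Delta$ by a smooth matrix factor, which equals the invertible matrix $Df_w$ at the collision.

**Residues** (Griffiths & Harris, 1978, Chapter 5). At an isolated zero of a holomorphic map $F:\mathbb C^d\to\mathbb C^d$, the residue $\operatorname{Res}[g/F]$ is linear in $g$ and has the following properties.

- It vanishes on the ideal of $F$, and equals $g/\det DF$ at a simple zero.
- It satisfies $\operatorname{Res}[g/F]=\operatorname{Res}[g\det M/(MF)]$ for an invertible holomorphic matrix $M$.
- The sum of residues in a ball is an integral over its boundary, against the Bochner–Martinelli kernel of $F$.

While no zero meets the boundary, the number of zeros counted with multiplicity is constant. Holomorphic symmetric functions of the zeros depend holomorphically on holomorphic parameters.

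**Semialgebraic families** (Bochnak et al., 1998; Yomdin & Comte, 2004). Witnesses to a semialgebraic existential condition can be chosen semialgebraically in all parameters, and semialgebraic maps are real-analytic off a null set. In a fixed family, the number of isolated preimages of a point is uniformly bounded. For functions in such a family, the area formula thus gives

$$\int|\det Dg|=O(\operatorname{Leb}(\operatorname{range}g)),\qquad\int|\partial_i g|=O(r^{d-1}\operatorname{osc}g).\tag{5}$$

The first bound is for maps from subsets of $\mathbb R^d$ to $\mathbb R^d$. The second is for scalar functions on subsets of a cube of side $r$, and follows by applying the first on lines. Also, the boundary of a set in a fixed family meets $O((r/\rho)^{d-1})$ grid cubes of side $\rho\le r$ within a cube of side $r$.

## B. Proof of Theorem 4.1

Let $X_r$ be the grid cube of side $r$ containing $X$, and put $\mathsf H(r)=H(X_r)$. Fix $n$, and put $Y=\Pi_\theta(\sigma^nU)$ and $r'=re^{cn}$. Take $r$ so small that all $r'$-cubes meeting $K$ lie in $O$.

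Given $U^n=w$ and $X_r$, the map $f_w$ sends all possible cubes $Y_{r'}$ into one ball of radius $O(r)$. Their images are disjoint, so their number is $O(e^{-dcn}/\inf_O|\det Df_w|)$. By Lemma A.1,

$$H(Y_{r'}\mid U^n)\le H(X_r\mid U^n)+n(C-dc)+O(1).$$

The variable $Y$ has the law of $X$, and

$$I(Y_{r'};U^n)\le I(\sigma^nU;U^n)=H(U^n)-nh=o(n).$$

Also $I(X_r;U^n)\to I(X;U^n)=nR+o(n)$ as $r\to0$. Thus, for each $n$ and all small enough $r$,

$$\mathsf H(r)-\mathsf H(re^{cn})\ge n(dc+R-C)-o(n),\tag{6}$$

with the error independent of $r$. The left side is at most $dcn+O(1)$, so $R\le C$. Clearly $R\le h$. If $h>C$, then $L>0$, and Lemma A.2 with one-word lists gives the assertion on estimators.

If $R=C$, telescoping (6) and then letting $n\to\infty$ gives $\mathsf H(r)/\log(1/r)\to d$. The points $x$ with $\mu_\theta(B(x,r))>r^{d-\eta}$ lie in $O(r^{\eta-d})$ cubes of side $r$. If they have probability $\pi_r$, then $\mathsf H(r)\le(d-\eta\pi_r)\log(1/r)+O(1)$. Hence $\pi_r\to0$. □

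## C. Geometry of multiple collisions

Fix $m\ge1$, and write $j_\theta F$ for the Taylor polynomial of degree $2m$ of $\zeta\mapsto F(\theta+\zeta)$. For an integer $\ell\ge1$, the *class* $\mathcal K_{m,\ell}$ consists of the real polynomial maps $q$ of degree at most $2m$, with coefficients bounded by $\ell$ and multiplicity $m$ at $0$, such that

$$|q(\zeta)|\ge|\zeta|^m/\ell\qquad(\zeta\in\mathbb C^d,\ |\zeta|\le1/\ell).\tag{7}$$

There are countably many classes, each semialgebraic. If $F$ has multiplicity $m$ at $\theta$, then $j_\theta F$ generates the same ideal, which contains $\mathfrak m^m$. So $j_\theta F\in\mathcal K_{m,\ell}$ for some $\ell$. From now on, implied constants may depend on the class.

Let $F$ be holomorphic with $q=j_\theta F\in\mathcal K_{m,\ell}$. Then $F=(\mathbf I+E)q$, where the entries of $E$ lie in $\mathfrak m^{m+1}$. Hence $F$ has multiplicity $m$ and the same residue functional as $q$. This functional vanishes on $\mathfrak m^m$. Evaluating it on the sphere of radius $1/\ell$ and using (7), we get

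$$|\operatorname{Res}_\theta[g/F]|=O\Big(\max_{|k|<m}|\partial^kg(\theta)|\Big).\tag{8}$$

The next identity is a form of the Poincaré–Lelong formula for complete intersections (Coleff & Herrera, 1978). We give a direct proof.

**Lemma C.1.** *Let $F(s,\theta)\in\mathbb R^d$ be real-analytic near $(s_0,s_0)\in\mathbb R^d\times\mathbb R^d$. Suppose that $F(s,\cdot)$ has multiplicity $m\ge1$ at $\theta=s$ for all real $s$ near $s_0$. Then*

$$\operatorname{Res}_{\theta=s_0}\big[\det\partial_sF(s_0,\cdot)\,/\,F(s_0,\cdot)\big]=(-1)^dm.$$

*Proof.* Complexify, and choose a closed ball in which $s_0$ is the only zero of $F(s_0,\cdot)$. For $s$ near $s_0$ and small $z\in\mathbb C^d$, the equation $F(s,\theta)=z$ has $m$ solutions $\theta_j(s,z)$ in this ball, counted with multiplicity.

Multiplicity at least $m$ is an algebraic condition, so it holds at $\theta=s$ for complex $s$ too. Therefore $\theta_j(s,0)=s$ for all $j$. The sum $T(s,z)$ of the residues of $\det\partial_sF/(F-z)$ in the ball is continuous.

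Choose a small regular value $z_0$ of $F(s_0,\cdot)$. The function

$$D(s,t)=\prod_j\det\partial_\theta F\big(s,\theta_j(s,tz_0)\big)$$

is holomorphic for $|t|<2$, and $D(s_0,1)\ne0$. Write $D=t^kD_1$ with $D_1(\cdot,0)\not\equiv0$, and take $s_1$ with $D_1(s_1,0)\neq0$.

On a fixed ball about $s_1$, all solutions are simple for small $t\ne0$. They can therefore be labelled as holomorphic functions of $s$. As $t\to0$ they converge uniformly to the identity, so Cauchy's estimate gives $\det\partial_s\theta_j\to1$ at $s_1$. Implicit differentiation yields

$$T(s_1,tz_0)=\sum_j\frac{\det\partial_sF}{\det\partial_\theta F}(s_1,\theta_j)=(-1)^d\sum_j\det\partial_s\theta_j\longrightarrow(-1)^dm.$$

Such points $s_1$ are dense, so $T(s_0,0)=(-1)^dm$. □

The following estimate takes the place of transversality. The reduction to polynomials follows Yomdin's approach to quantitative Sard theorems.

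**Lemma C.2.** *Fix a class $\mathcal K=\mathcal K_{m,\ell}$, a number $\eta\in(0,1)$, a bounded open set $\Omega\subset\mathbb R^d\times\mathbb R^M$, a compact $E\subset\Omega$, and constants $A_j$. Let $F(\theta,p)\in\mathbb R^d$ satisfy $\|F\|_{C^j(\Omega)}\le A_j$ for all $j$. Suppose that all $d\times d$ minors of $\partial_pF$, and their $\theta$-derivatives of order below $m$, are bounded by $\delta>0$. Then, uniformly in $F$,*

$$\operatorname{Leb}\{\theta:\ j_\theta F(\cdot,p)\in\mathcal K\text{ for some }p\text{ with }(\theta,p)\in E\}=O(\delta^{1-\eta}).$$

*Proof.* We may assume that $\delta$ is small. Cover $E$ by $O(\delta^{-\eta})$ cubes in $\Omega$ of side $\delta^{\eta/(d+M)}$. It suffices to show that each cube contributes measure $O(\delta)$.

On one cube, a Taylor polynomial $\tilde F$ of a large fixed degree approximates $F$ within $O(\delta)$ in $C^{2m}$. Put

$$\hat F(\theta,P)=\tilde F(\theta,p)+\delta\,p'(\theta),\qquad P=(p,p'),$$

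where $p'$ ranges over polynomial maps of degree at most $2m$ with coefficients in a fixed large box. For each $(\theta,p)$ in the cube, some such $p'$ gives $j_\theta\hat F(\cdot,P)=j_\theta F(\cdot,p)$ exactly. All $d\times d$ minors of $\partial_P\hat F$, and their $\theta$-derivatives of order below $m$, are $O(\delta)$.

Let $S$ be the set of $s$ for which some admissible $(s,P)$ satisfies $j_s\hat F(\cdot,P)\in\mathcal K$. It contains the contribution of the cube. It belongs to a fixed semialgebraic family, parametrised by the cube and the coefficients of $\hat F$. Choose a semialgebraic witness $P(s)$. Near almost every $s\in S$, Lemma C.1 applies to $\hat F(\theta,P(s))$. By the Cauchy–Binet formula,

$$\det\partial_s\big[\hat F(\theta,P(s))\big]=\sum_{|J|=d}\det\partial_{P_J}\hat F(\theta,P(s))\,\det DP_J(s).$$

Lemma C.1 and (8) now give

$$m\le O(\delta)\sum_{|J|=d}|\det DP_J(s)|.$$

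Each $P_J$ has bounded range. Integrating over $S$ and using (5) gives $\operatorname{Leb}(S)=O(\delta)$. □

The last lemma shows that a multiple collision confines the competitor's earlier state to a thin set.

**Lemma C.3.** *Fix $\kappa>0$ and put $\rho=e^{-\kappa n}$. For any history $u$, word $w$ of length $n$, and cube $Q\subset B_0$ of side $\rho$, the set*

$$Y=\{\Pi_\theta(v):\ \theta\in Q,\ \Delta_{u,wv}(\theta)=0,\ \det D_\theta\Delta_{u,wv}(\theta)=0\}$$

*meets $O(\rho^{1/2-d})$ grid cubes of side $\rho$.*

*Proof.* We may assume that $n$ is large. Put $G(\theta,y)=\Pi_\theta(u)-f_{w,\theta}(y)$, and let $A$ bound $\|D_\theta\Pi\|$. For $y\in Y$ there are $\theta\in Q$, a unit vector $\xi$, and a vector $\zeta$ with $|\zeta|\le A$, such that

$$G=0,\qquad\partial_\theta G\,\xi+\partial_yG\,\zeta=0.$$

Cover $K$ by $O(r^{-d})$ cubes $Q'\subset O$ of side $r=\rho^{1/2}$. On $Q\times Q'$, a Taylor polynomial $\tilde G$ of a large fixed degree approximates $G$ within $\rho\Lambda^{-n}$ in $C^1$. In particular $\|(\partial_y\tilde G)^{-1}\|\le2\Lambda^n$. Put $M=(\partial_y\tilde G)^{-1}\partial_\theta\tilde G$.

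Let $\tilde Y$ consist of those $y\in Q'$ for which some $\theta\in Q$ satisfies $|\tilde G|\le\rho\Lambda^{-n}$ and makes the least singular value of $M$ at most $A+1$. Then $Y\cap Q'\subset\tilde Y$, and $\tilde Y$ lies in a fixed semialgebraic family.

Choose a semialgebraic witness $\theta(y)$, and put $e(y)=\tilde G(\theta(y),y)$. Almost everywhere on $\tilde Y$,

$$M\,D\theta+\mathbf I=(\partial_y\tilde G)^{-1}De.$$

Multiply on the left by a unit left singular vector of $M$ for its least singular value. This gives

$$1\le(A+1)\|D\theta\|+2\Lambda^n\|De\|.$$

The oscillations of $\theta$ and $\Lambda^ne$ are $O(\rho)$. By (5), $\operatorname{Leb}(\tilde Y)=O(\rho r^{d-1})$.

A grid cube meeting $\tilde Y$ either lies inside it or meets its boundary. Both kinds number $O((r/\rho)^{d-1})$. Summing over $Q'$ gives $O(r^{-1}\rho^{1-d})=O(\rho^{1/2-d})$. □

## D. Proof of Theorem 4.2

Fix a class $\mathcal K=\mathcal K_{m,\ell}$ and a small rational $\eta>0$. Let $B$ be a closed ball whose double $2B$ lies in $B_0$, and let $C_0$ be the value of $C$ at its centre. Let $T_n$ be the set of words of length $n$ with

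$$\mathbb P[w]\ge e^{-n(h+\eta)},\qquad\sup_{2B\times O}|\det Df_w|\le e^{-n(C_0-2\eta)}.$$

Then $|T_n|\le e^{n(h+\eta)}$. For small enough $B$, we have $|C-C_0|\le\eta$ on $B$ and $\mathbb P(U^n\in T_n)\to1$. This follows from Lemma A.1, the ergodic theorem and the Shannon–McMillan theorem.

Countably many such balls cover $B_0$. We may thus discard one null set for each choice of $\mathcal K$, $\eta$ and $B$. The sets below are projections of Borel sets, so they are measurable for the completed measures.

**Step 1: collision sets.** Put

$$S(u,w)=\{\theta\in B:\ j_\theta\Delta_{u,wv}\in\mathcal K\text{ for some history }v\}.$$

Consider $F(\theta,p)=\Pi_\theta(u)-f_{w,\theta}(p(\theta))$, where $p$ is a polynomial map of degree at most $2m$, identified with its coefficients. If $p$ is the Taylor polynomial of $\Pi_\cdot(v)$ at $\theta$, then $j_\theta F(\cdot,p)=j_\theta\Delta_{u,wv}$. These polynomials satisfy a uniform bound $|p|\le A'$. Take

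$$E=\{\theta\in B,\ |p|\le A',\ p(\theta)\in K\},\qquad\Omega=\{\theta\in\operatorname{int}2B,\ |p|<A'+1,\ p(\theta)\in O\}.$$

Lemma A.1 bounds all derivatives of $F$ on $\Omega$. Every $d\times d$ minor of $\partial_pF$ is $\det Df_{w,\theta}(p(\theta))$ times a fixed polynomial in $\theta$. For $w\in T_n$, Lemma C.2 therefore applies with $\delta=O(n^me^{-n(C_0-2\eta)})$. Choosing its exponent loss small enough, we obtain

$$\operatorname{Leb}S(u,w)=O(e^{-|w|(C_0-3\eta)}).\tag{9}$$

The same argument gives (9) when $w$ is a concatenation of two words of $T_n$.

**Step 2: statements 1 and 2.** Let $\mathcal L_n(\theta,u)=\{w\in T_n:\theta\in S(u,w)\}$. By (9), uniformly in $u$,

$$\int_B|\mathcal L_n(\theta,u)|\,d\theta=O(e^{n(h-C_0+4\eta)}).$$

By Markov's inequality and Borel–Cantelli, for almost every $(\theta,u)$ we have $|\mathcal L_n|\le e^{n(h-C_0+5\eta)}$ for all large $n$.

Take a regular $\theta$ outside the discarded sets, and suppose that $\mathbb P(U'\ne U)>0$. For some class, the event $j_\theta\Delta_{U,U'}\in\mathcal K$ has positive probability. On this event, $(U')^n\in\mathcal L_n(\theta,U)$ whenever $(U')^n\in T_n$. Lemma A.2 gives $L\le h-C(\theta)+6\eta$. Letting $\eta\to0$, we conclude that for almost every regular $\theta$,

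$$U'=U\text{ almost surely,}\qquad\text{or}\qquad L\le h-C(\theta).$$

The first alternative says that the conditional law of $U$ given $X$ is a point mass, and it implies $L=0$. If $h<C$, the second alternative is impossible, since $L\ge0$. This proves statement 2. In all cases $L\le\max(0,h-C)$, which together with Theorem 4.1 proves statement 1.

**Step 3: above the threshold, typical collisions are simple.** Let $m\ge2$, take $6\eta<c/(8m)$, and put $\rho=e^{-cn/m}$.

For $|w|=n$, the set $S(u,w)$ meets only $O(1)$ grid cubes of side $\rho$. To see this, let $\theta,\theta'\in S(u,w)$, and let $v$ be a witness for $\theta$. Contraction gives $|\Delta_{u,wv}(\theta')|=O(e^{-cn})$. By (7) and Taylor's theorem,

$$|\Delta_{u,wv}(\theta')|\ge|\theta'-\theta|^m/(2\ell)$$

whenever $|\theta'-\theta|$ is below a fixed $r_0>0$. So $|\theta'-\theta|$ is either $O(\rho)$ or at least $r_0$, which proves the claim.

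Call $(\theta,v)$ *light* if $\mu_\theta(B(\Pi_\theta(v),A_*\rho))\le\rho^{d-1/4}$, where $A_*$ is a large constant. Let $\mathcal M_n(\theta,u)$ consist of the words $ww'$, with $w,w'\in T_n$, such that for some $v\in[w']$ the pair $(\theta,v)$ is light and $j_\theta\Delta_{u,wv}\in\mathcal K$.

Fix $u$ and $w$. We count the words $w'$ that occur for some $\theta\in B$. Choose a witness $(\theta,v)$ for each, and group the words by the $\rho$-cubes containing $\theta$ and $\Pi_\theta(v)$. Since $m\ge2$, the derivative of $\Delta_{u,wv}$ is singular at $\theta$. By Lemma C.3, there are $O(\rho^{1/2-d})$ groups.

Let $(\theta_1,v_1)$ be one witness in a group. For $A_*$ large enough, Lemma A.1 shows that $\Pi_{\theta_1}$ maps every cylinder $[w']$ of the group into $B(\Pi_{\theta_1}(v_1),A_*\rho)$. By lightness, these cylinders have total probability at most $\rho^{d-1/4}$. Hence the number of words $w'$ is $O(\rho^{1/4}e^{n(h+\eta)})$.

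Summing over $w$ and applying (9) to $ww'$ gives

$$\int_B|\mathcal M_n(\theta,u)|\,d\theta=O\big(e^{2n(h-C_0+4\eta-c/(8m))}\big).$$

As in Step 2, for almost every $(\theta,u)$, the size of $\mathcal M_n$ eventually obeys this bound with $5\eta$ in place of $4\eta$.

Now take a regular $\theta$ outside the discarded sets with $h>C(\theta)$. By statement 1, $R=C$, so (3) holds. Hence $(\theta,\sigma^nU')$ is light, and both halves of $(U')^{2n}$ lie in $T_n$, with probability tending to one. If $j_\theta\Delta_{U,U'}\in\mathcal K$ had positive probability, Lemma A.2 would give

$$L\le h-C(\theta)+6\eta-\frac c{8m}<h-C(\theta),$$

a contradiction. Thus every class with $m\ge2$ has probability zero. Since $L>0$, we have $\mathbb P(U'\ne U)>0$. Therefore, for almost every regular $\theta$ with $h>C(\theta)$,

$$\mathbb P\big(\det D_\theta\Delta_{U,U'}(\theta)\ne0\big)>0.\tag{10}$$

**Step 4: statement 3.** First, $\mu_\theta$ is either singular or absolutely continuous. Indeed, suppose that it charges a Lebesgue-null set $Z$. By ergodicity, almost surely $\Pi_\theta(\sigma^nU)\in Z$ for some $n$. So $\mu_\theta$ is carried by the null set $\bigcup_wf_w(Z)$.

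We use the following result.

**Theorem D.1** (De Philippis & Rindler, 2016, Corollary 1.13). *Let $T$ be a finite $k\times k$ matrix-valued measure on an open subset of $\mathbb R^k$, whose row-wise divergence is a finite measure. Then $dT/d|T|$ has rank at most $k-1$ almost everywhere for the Lebesgue-singular part of $|T|$.*

Take a smooth $\varphi\ge0$, positive on $B$ and compactly supported in $B_0$. Put $\lambda=\varphi(\theta)\,d\theta\,\mu_\theta(dx)$ on $\mathbb R^{2d}$. For each word $w$ and each $i\le d$, let $T_{i,w}$ be the image under $(\theta,u)\mapsto(\theta,\Pi_\theta(u))$ of the vector measure

$$\mathbf 1_{[w]}(u)\,\big(e_i,\partial_i\Pi_\theta(u)\big)\,\varphi(\theta)\,d\theta\,d\mathbb P(u).$$

For a test function $g$, integration by parts gives

$$\int\nabla g\cdot dT_{i,w}=-\int_{[w]}\int g(\theta,\Pi_\theta(u))\,\partial_i\varphi(\theta)\,d\theta\,d\mathbb P(u).$$

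Thus $\operatorname{div}T_{i,w}$ is a finite measure. The density of $T_{i,w}$ with respect to $\lambda$ is

$$\mathbb E\big[\mathbf 1_{[w]}(U)\,(e_i,\partial_i\Pi_\theta(U))\ \big|\ X=x\big].$$

Apply Theorem D.1 to every choice of $2d$ of these countably many measures. At almost every $(\theta,x)$ for the singular part of $\lambda$, all the densities lie in one hyperplane, with some normal $(\xi,\zeta)\ne0$. Cylinders generate the Borel $\sigma$-algebra, so

$$\zeta^\top D_\theta\Pi_\theta(U)=-\xi^\top\qquad\text{almost surely given }X=x.$$

In particular $\zeta\ne0$, and $\zeta^\top D_\theta\Delta_{U,U'}=0$ almost surely given $X=x$.

By Fubini's theorem, the absolutely continuous part of $\lambda$ gives no mass to parameters with singular $\mu_\theta$. For almost every such parameter in $B$, we therefore have $\det D_\theta\Delta_{U,U'}=0$ almost surely. Comparing with (10), $\mu_\theta$ is not singular for almost every regular $\theta$ with $h>C(\theta)$. It is therefore absolutely continuous. □

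## E. Proof of Proposition 4.3

We use $(\boldsymbol\alpha,\boldsymbol\beta)$ as affine coordinates for $\theta$.

**Lemma E.1.** *Suppose that $\mathbf A(\theta^*)$ has spectral radius below one and a cyclic vector $\mathbf e$. Let $p$ be a nonzero power series with bounded real coefficients. Then $\theta\mapsto p(\mathbf A(\theta))\mathbf e$ has finite multiplicity at $\theta^*$.*

*Proof.* Suppose that the map vanishes at $\theta^*$. It is holomorphic nearby, and $\mathbf e$ remains cyclic. At a nearby complex zero, cyclicity gives $p(\mathbf A(\theta))=0$, so all eigenvalues are zeros of $p$. These zeros are discrete in the unit disc. Hence, close to $\theta^*$, the characteristic polynomial

$$\chi_\theta(z)=\det\big(z^2\mathbf I-z(\operatorname{diag}(\boldsymbol\alpha)+\tau^2\mathbf W)+\operatorname{diag}(\boldsymbol\beta)\big)$$

equals $\chi_{\theta^*}$ at every zero of the map.

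The complex algebraic set $\{\theta:\chi_\theta=\chi_{\theta^*}\}$ is bounded. Otherwise, take a sequence in it with $t=\max_i\max(|\alpha_i|,|\beta_i|^{1/2})\to\infty$, along which $(\boldsymbol\alpha/t,\boldsymbol\beta/t^2)\to(\bar{\boldsymbol\alpha},\bar{\boldsymbol\beta})\ne0$. The limit of $t^{-2N}\chi_\theta(tz)$ then gives

$$\prod_i(z^2-\bar\alpha_iz+\bar\beta_i)=z^{2N},$$

a contradiction. A bounded complex algebraic set is finite, so the zero is isolated. □

Regularity is open and $\Theta_0$ is compact. It therefore suffices to treat $\mathbf W=\mathbf W_0$ in (a), and the limit $\nu=0$ in (b).

**Case (a).** Condition (4) says that each matrix

$$\mathbf A_i=\begin{bmatrix}\alpha_i&-\beta_i\\1&0\end{bmatrix}$$

has spectral radius below one. Since $\tanh$ is bounded, a large ball in an adapted norm is mapped into its interior. The Jacobian is block triangular, with diagonal blocks $\mathbf A_i$ and bounded off-diagonal blocks. Its products therefore decay uniformly, and the parameter is contracting.

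Let $u,u'$ collide at $\theta^*$, with $u_0\ne u_0'$. The two components of $\Delta_{u,u'}$ belonging to oscillator $i$ are

$$\Delta_i=\tau^2\sum_{k\ge0}g_{i,k}\,\mathbf A_i^k\,(1,0)^\top.$$

Here $g_{i,k}\in[-2,2]$ is the difference between the two $\tanh$ terms at lag $k$. It depends only on the parameters of oscillators $j<i$.

By (1), the present state contains the position vector that entered the latest $\tanh$. At a collision, this vector is the same for both histories. Since $(\mathbf V(u_0-u'_0))_i\neq0$, we get $g_{i,0}(\theta^*)\ne0$ for every $i$.

Let $\mathcal I$ be the ideal of $\Delta_{u,u'}$ at $\theta^*$. Suppose inductively that its radical contains $\alpha_j-\alpha_j^*$ and $\beta_j-\beta_j^*$ for all $j<i$. Modulo these variables, $\Delta_i$ has the form treated in Lemma E.1, with one uncoupled oscillator and the cyclic vector $(1,0)^\top$. Hence the radical also contains $\alpha_i-\alpha_i^*$ and $\beta_i-\beta_i^*$. By induction it is the maximal ideal, and the multiplicity is finite.

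**Case (b).** Divide the state by $\nu$, which does not affect regularity. The model keeps the form (1), with weights $\mathbf W,\mathbf V_0,\mathbf b_0$ and activation $s\mapsto\tanh(\nu s)/\nu$. This activation extends smoothly to $\nu=0$, where it is the identity.

At $\nu=0$ the maps are affine with stable linear part $\mathbf A(\theta)$, so the parameter is contracting. Moreover,

$$\Delta_{u,u'}(\theta)=\tau^2p(\mathbf A(\theta))\,(\mathbf V_0,0)^\top,\qquad p(z)=\sum_k(u_k-u_k')z^k.$$

Lemma E.1 gives regularity.

Finally, cyclicity is the non-vanishing of a determinant that is polynomial in $\theta$. Put $\boldsymbol\alpha=t\bar{\boldsymbol\alpha}$ and $\boldsymbol\beta=t^2\bar{\boldsymbol\beta}$. Conjugate $\mathbf A$ by $\operatorname{diag}(\mathbf I,t\mathbf I)$, which fixes $(\mathbf V_0,0)$, and divide by $t$. As $t\to\infty$, the result tends to the uncoupled matrix with parameters $(\bar{\boldsymbol\alpha},\bar{\boldsymbol\beta})$. If its eigenvalues are distinct and $\mathbf V_0$ has no zero entry, then $(\mathbf V_0,0)$ is cyclic for it. So the determinant is not identically zero. □
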